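# The Minimax Cost of Independent Pooling Errors in Compressed Sensing Based Group Testing: The Exponent 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing based group testing estimates the loads of $p$ subjects, at most $s$ of them positive, from $n$ pooled measurements. We determine how much accuracy is lost when each entry of the pooling matrix is flipped independently with a known probability $q\le\min\{0.01,s^{-1/2}\}$. A pool then contains up to $\lambda=qs$ effective errors on average, so almost every pool may be wrong. Let the loads lie in $[0,R]$, let the noise be Gaussian with variance $\sigma^2$, and put
$$\Gamma=\min\{1+\lambda R^2/\sigma^2,\ e^{4\lambda/3}\}.$$
For $1\le R/\sigma\le p^s$ and $n\ge C\Gamma s\log(np)$, the minimax squared error is $\sigma^2\Gamma s/n$, up to a factor $\log(np)$ and a fixed power of $2+\lambda$. The upper bound is attained in polynomial time with Bernoulli$(1/2)$ pools and needs no separation between the loads. The lower bound holds for all estimators and all pooling strategies, including adaptive ones. For large loads, the cost $e^{4\lambda/3}$ lies strictly between the cost $e^{\lambda}$ of discarding wrong pools with an oracle's help and the cost $e^{2\lambda}$ of equally frequent unstructured oblivious outliers.

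## I. Introduction

### A. Group Testing

Group testing replaces individual tests by tests on mixtures of samples [1]. In its compressed sensing formulation [2], subject $j$ has a load $\beta_j^*\ge0$, and few loads are non-zero. Row $i$ of a matrix $\boldsymbol B\in\{0,1\}^{n\times p}$ lists the members of pool $i$, and the test returns their total load plus noise.

A strategy is *non-adaptive* if $\boldsymbol B$ is chosen in advance, and *adaptive* if each row may depend on earlier results. With correctly prepared pools, a squared error of order $\sigma^2s\log p/n$ is attainable. In linear sensing, adaptivity improves such worst-case rates by at most the logarithm [3].

### B. Errors in Pool Membership

A technician may omit a sample from a pool or add one that does not belong there. The results are then generated by an unknown matrix $\widetilde{\boldsymbol B}\ne\boldsymbol B$. Following Banerjee, Srivastava, Saunderson and Rajwade [4], [5], we call the resulting discrepancy a *model mismatch error* (MME). A bit-flip is *effective* if it concerns a positive subject.

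Suppose that each membership is wrong with probability $q$. With $s$ positives, the fraction of pools free of effective flips is $(1-q)^s\approx e^{-\lambda}$, where $\lambda=qs$. Once $s$ exceeds $1/q$, even a careful technician gets most pools wrong. We ask how accurately the loads can then be estimated, and whether a better design or decoder can remove the loss.

### C. Existing Methods for Handling MMEs

The work in [4] detects wrong pools by debiasing the robust Lasso of [6]. The work in [5], which is our starting point, repairs a flagged pool by choosing the candidate row with the smallest residual. Its guarantee assumes that the candidates give well separated predictions. It needs $n\gtrsim s^2\log p$ when all wrong pools have been flagged, and $n\gtrsim(s+r)^2\log p$ otherwise, where $r$ is the number of wrong pools. Random omissions in Boolean group testing were studied in [7].

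Errors-in-variables methods [8], [9] allow every row to be perturbed, but their error bounds grow with the signal norm. For additive Gaussian perturbations this growth is unavoidable [10]. For Gaussian covariates missing at random, Wang et al. [11] prove a lower bound that is the minimum of a norm-dependent term and an exponential term. Our formula has the same shape. In their problem, however, the complete rows are visible, whereas the correct pools are hidden here. Adversarial corruption of coordinates is treated in [12].

Another line of work concerns *oblivious* outliers, which are independent of the design. If a fraction $\alpha$ of the responses are inliers, the optimal squared error is inflated by $\alpha^{-2}$ [13]. For $\alpha=e^{-\lambda}$ this suggests a cost of $e^{2\lambda}$. That theory does not directly cover MMEs, which depend on the design. It also does not use the fact that an MME is a sum of independent contributions.

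### D. Contributions of this Paper

All results assume independent flips with $q\le\min\{0.01,s^{-1/2}\}$, additive Gaussian noise, and known $s,q,\sigma,R$.

1. We give a multi-stage algorithm with squared error $O(\sigma^2e^{4\lambda/3}s\log(np)/n)$ from $n\ge Ce^{4\lambda/3}s\log(np)$ Bernoulli$(1/2)$ pools, apart from a term that decays geometrically with the number of stages (Theorem 1). The main term does not depend on the size of the loads.
2. We show that no strategy, adaptive or not, improves the exponent $4/3$ when large loads are allowed (Theorem 2).
3. We combine these bounds into the minimax formula of the abstract. With $n$ and $p$ polynomial in $s$ and large loads, estimation to within the noise level has a sharp threshold at $qs=\frac34\log(n/s)$ (Corollary 1).

The algorithm draws on corrected scores [14], redescending influence functions [15] and iterative hard thresholding [16]. The lower bound follows Huber's principle of seeking noise with least Fisher information [17]. The new ingredients are the particular score and a set of loads whose flips conceal the correct pools under every design.

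**Notations:** We write $[n]=\{1,\dots,n\}$, and $\boldsymbol v_J$ for the restriction of $\boldsymbol v$ to an index set $J$. The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change from line to line.

## II. A Technique for Estimation when Most Pools Contain MMEs

### A. Problem Setup

The signal belongs to
$$\mathcal B(s,R)=\{\boldsymbol\beta\in[0,R]^p:\|\boldsymbol\beta\|_0\le s\},\qquad 1\le s\le p,\quad p\ge2.$$
We observe $\boldsymbol B$ and
$$z_i=\sum_{j=1}^p\tilde b_{ij}\beta_j^*+\eta_i,\qquad \tilde b_{ij}=b_{ij}\oplus\xi_{ij}. \tag{1}$$
The variables $\xi_{ij}\sim\mathrm{Bernoulli}(q)$ and $\eta_i\sim\mathcal N(0,\sigma^2)$ are drawn independently after row $i$ has been chosen. We assume throughout:

- **A1:** $0<q\le\min\{1/100,s^{-1/2}\}$.
- **A2:** The parameters $s,q,\sigma,R$ are known.

Put $\lambda=qs$, $\rho=q/(1-q)$ and $\kappa=e^{-\lambda/3}$. For $\sigma>0$, put
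$$\Gamma=\min\{1+\lambda R^2/\sigma^2,\ e^{4\lambda/3}\}.$$

**Centering operation:** Subtracting two pools, as in [5], would double the expected number of flips per measurement. We fit an intercept instead. Let $a_{ij}=2b_{ij}-1$ and $\beta_0^*=\sum_{j\ge1}\beta_j^*$. For a trial vector $\boldsymbol\gamma=(\gamma_0,\dots,\gamma_p)$, the residual of pool $i$ is
$$r_i=2z_i-\gamma_0-\sum_{j=1}^pa_{ij}\gamma_j .$$
Switching entry $(i,j)$ of $\boldsymbol B$ changes this residual to $r_i+2a_{ij}\gamma_j$.

### B. Algorithm: Corrected Scores over Multiple Stages

Let $K(x)=\int_0^1(1-t)\cos(tx)\,dt=(1-\cos x)/x^2\ge0$, and define
$$\psi(x)=-K'(x)+\kappa\int_0^xK(y)\,dy=\int_0^1\Big(t+\frac\kappa t\Big)(1-t)\sin(tx)\,dt. \tag{2}$$
The term $-K'$ decays for large residuals and responds to the narrow peak formed by correct pools. The second term is a smoothed sign function of height proportional to $\kappa$. It extracts information from the wrong pools when they crowd that peak.

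At scale $\tau>0$, define
$$g_0=\frac1n\sum_i\psi\Big(\frac{r_i}\tau\Big),\qquad \widehat D=\frac1n\sum_i\psi'\Big(\frac{r_i}\tau\Big),$$
$$g_j=\frac1n\sum_ia_{ij}\left[\psi\Big(\frac{r_i}\tau\Big)+\rho\,\psi\Big(\frac{r_i+2a_{ij}\gamma_j}\tau\Big)\right],\qquad j\in[p]. \tag{3}$$
The last term evaluates the single-switch candidates of [5]. We never choose among them. Giving each the weight $\rho$ cancels the bias exactly, even when pools contain many flips.

**Algorithm 1.** *Input:* $\boldsymbol z$, $\boldsymbol B$, a floor $\tau_{\min}\ge0$, and a number of stages $T$.

1. Set $\boldsymbol\gamma=\boldsymbol0$.
2. For $\ell=0,\dots,T-1$:
   - Compute $\boldsymbol g$ and $\widehat D$ at scale $\tau_\ell=\max\{\tau_{\min},\,20sR\,2^{-\ell}\}$.
   - If $\widehat D>0$, replace $\boldsymbol\gamma$ by $\boldsymbol\gamma+\tau_\ell\boldsymbol g/\widehat D$.
   - Keep $\gamma_0$ and the $s$ other entries of largest magnitude. Set the rest to zero.
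3. Return $\hat{\boldsymbol\beta}$, obtained by clipping $\gamma_1,\dots,\gamma_p$ to $[0,R]$.

Each stage takes $O(np)$ arithmetic operations and $O(ns)$ evaluations of $\psi$ and $\psi'$.

## III. Theoretical Results

### A. Reconstruction Error

**Theorem 1.** *Assume A1 and A2. Let $\boldsymbol B$ have i.i.d. Bernoulli$(1/2)$ entries, let $\sigma\ge0$, and fix $\boldsymbol\beta^*\in\mathcal B(s,R)$. Choose either*

- *(i) $\tau_{\min}=\sigma$ and $M=e^{4\lambda/3}$, or*
- *(ii) $\tau_{\min}=(\sigma^2+\lambda R^2)^{1/2}$ and $M=1$.*

*If $n\ge CMs\log(np)$ and $T\le(np)^s$, then with probability at least $1-(np)^{-4s}$,*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|\le 2^{1-T}sR+C\tau_{\min}\sqrt{\frac{Ms\log(np)}n}.\qquad\blacksquare$$

**Remarks:**

1. In option (i), the size of the loads affects only the number of stages needed. When $\sigma=0$, the error bound halves at every stage.
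2. Loads may coincide or lie below the noise level. The individual MMEs need not be correctable in the sense of [5].
3. Option (ii) gives a norm-dependent rate of the familiar errors-in-variables type [9]. It is included so that one algorithm covers both terms of $\Gamma$.

### B. Limits of All Pooling Strategies

**Theorem 2.** *Assume A1 and $0<\sigma\le R$.*

*(1) For every adaptive or non-adaptive strategy with $n$ tests and every estimator,*
$$\sup_{\boldsymbol\beta^*\in\mathcal B(s,R)}\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\ge\frac{\sigma^2}{(2+\lambda)^C}\min\Big\{s,\frac{\Gamma s}n\Big\}.$$

*(2) If the strategy is non-adaptive, $p\ge100s$ and $\Gamma\le s$, then also*
$$\sup_{\boldsymbol\beta^*\in\mathcal B(s,R)}\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\ge\frac{\sigma^2}{(2+\lambda)^C}\min\Big\{1,\frac{\Gamma s\log(p/s)}n\Big\}.\qquad\blacksquare$$

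**Remarks:**

1. The exponent has an informal explanation. Take $\sigma=1$ and suppose that the MMEs spread smoothly over a range $\mu$. This broad component carries Fisher information about $\mu^{-2}$. The correct pools add a peak of mass $e^{-\lambda}$ on a background of height $1/\mu$, which carries about $\mu e^{-2\lambda}$. The sum is smallest near $\mu=e^{2\lambda/3}$, where it is of order $e^{-4\lambda/3}$.
2. A design can try to expose the peak. For example, a pool with no intended positives has only non-negative MMEs. The proof shows that a pool which exposes the peak reveals correspondingly little about the unknown loads.
3. An oracle marking the correct pools would leave about $ne^{-\lambda}$ ordinary measurements. For large $\lambda$ and $R$, no detection or correction procedure can match its cost $e^\lambda$ on all signals.

### C. The Minimax Risk

Let $\mathcal R$ be the infimum of $\sup_{\mathcal B(s,R)}\mathbb E\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2$ over all strategies and estimators.

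**Corollary 1.** *Assume A1, A2 and $1\le R/\sigma\le p^s$.*

*(1) If $n\ge C\Gamma s\log(np)$, then*
$$\frac1{(2+\lambda)^C}\cdot\frac{\sigma^2\Gamma s}n\le\mathcal R\le C\log(np)\cdot\frac{\sigma^2\Gamma s}n .$$

*(2) Fix $a,b>0$. Let $s\to\infty$ with $p\le s^{O(1)}$, $n=\lceil s^{1+a}\rceil$, $\lambda=b\log s$ and $R/\sigma\ge s^b$. Then $\mathcal R/\sigma^2\to0$ if $b<3a/4$, and $\mathcal R/\sigma^2\to\infty$ if $b>3a/4$.* $\blacksquare$

### D. Correction of the Pooling Matrix

When the loads are separated, Algorithm 1 can supply the estimate needed by the residual rule of [5]. No wrong pools have to be identified first.

**Corollary 2.** *In the setting of Theorem 1(i), let $1\le R/\sigma\le p^s$ and fix an integer $J\ge1$. Suppose that every signed sum of the loads of between $1$ and $2J$ distinct positive subjects has magnitude at least $C\sigma\sqrt{J+\log n}$. Then, with probability at least $1-2/n$, the effective flips can be identified exactly in every pool that contains at most $J$ of them.* $\blacksquare$

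## IV. Conclusions

Under A1 and A2, independent pooling errors inflate the minimax squared error by $\Gamma$, up to the factors and under the conditions of Corollary 1. For moderate loads, treating the flips as extra noise is essentially optimal. For large loads, a corrected score removes the dependence on their size at a cost of $e^{4\lambda/3}$, and no pooling strategy improves this exponent.

We have not optimized the power of $2+\lambda$ in the lower bound, so it identifies the exponent but not numerical constants. Unknown or unequal flip probabilities, dependent errors and multiplicative PCR noise are not covered.

# Supplementary Material: Proofs of Theoretical Results

## S.I. Proof of Theorem 1

Write $\boldsymbol\beta=(\beta_0^*,\dots,\beta_p^*)$, $\boldsymbol u=\boldsymbol\beta-\boldsymbol\gamma$ and $L=s\log(np)$. Let $S\subseteq[p]$ be the set of positives.

Fix a scale $\tau\ge\tau_{\min}$ and choose units in which $\tau=1$. Let $\mathcal G$ be the set of $\boldsymbol\gamma$ with $\|\boldsymbol u\|\le1/10$ and at most $s$ non-zero entries besides $\gamma_0$. Expectations below are for a fixed $\boldsymbol\gamma\in\mathcal G$.

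Dropping the pool index, we have
$$r=u_0+\sum_{j\ge1}Y_j+2\eta,\qquad Y_j=a_j\big((1-2\xi_j)\beta_j-\gamma_j\big).$$
The $Y_j$ are independent, with characteristic functions
$$\varphi_j(t)=(1-q)\cos(tu_j)+q\cos\big(t(\beta_j+\gamma_j)\big).$$
For $t\in[0,1]$ we have $\varphi_j(t)\in[0.975,1]$. Put $\varphi(t)=e^{-2\sigma^2t^2}\prod_{j\ge1}\varphi_j(t)$, so that $\mathbb Ee^{\mathrm itr}=e^{\mathrm itu_0}\varphi(t)$. Define
$$m=\int_0^1(1-t)\varphi\,dt,\qquad D=\int_0^1(t^2+\kappa)(1-t)\varphi\,dt,\qquad V=\kappa^2+m\le\tfrac32 .$$

### A. Mean and Variance of the Score

**Lemma 1.** *For $\boldsymbol\gamma\in\mathcal G$:*

*(1) $\mathbb Eg_j=c_jDu_j$ with $c_j\in[0.97,1.03]$ for $0\le j\le p$, and $\mathbb E\widehat D\in[0.99D,D]$.*

*(2) $V\le CMD^2$ and $V^{-2}\le CM$.*

**Proof.** (1) For $j\ge1$,
$$\mathbb E[a_je^{\mathrm itY_j}]=\mathrm i\big[(1-q)\sin(tu_j)-q\sin(t(\beta_j+\gamma_j))\big], \tag{4}$$
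$$\mathbb E[a_je^{\mathrm it(Y_j+2a_j\gamma_j)}]=\mathrm i\big[(1-q)\sin(t(\beta_j+\gamma_j))-q\sin(tu_j)\big].$$
Adding $\rho$ times the second line to the first gives $\mathrm i(1-\rho)\sin(tu_j)$. By independence,
$$\mathbb E\,a_j\big[\sin(tr)+\rho\sin(t(r+2a_j\gamma_j))\big]=(1-\rho)\sin(tu_j)\cos(tu_0)\frac{\varphi(t)}{\varphi_j(t)}.$$
Integrate as in (2). Then $c_j$ is an average, with the positive weight $(t^2+\kappa)(1-t)\varphi(t)$, of
$$(1-\rho)\,\frac{\sin(tu_j)}{tu_j}\,\frac{\cos(tu_0)}{\varphi_j(t)}\in[0.97,1.03].$$
The claims for $g_0$ and $\widehat D$ follow in the same way from $\mathbb E\sin(tr)=\sin(tu_0)\varphi(t)$ and $\mathbb E\cos(tr)=\cos(tu_0)\varphi(t)$.

(2) For $j\notin S$ we have $\varphi_j(t)=\cos(tu_j)\ge e^{-u_j^2}$. For $j\in S$, the inequality $\log(1-x)\ge-x-x^2$ on $[0,1/2]$ gives
$$\log\varphi_j(t)\ge-q\big[1-\cos(t(\beta_j+\gamma_j))\big]-u_j^2-8q^2 .$$
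Since $\sigma\le1$ and $q^2s\le1$,
$$\log\varphi(t)\ge-11-q\sum_{j\in S}\big[1-\cos(t(\beta_j+\gamma_j))\big],\qquad t\in[0,1]. \tag{5}$$

Under the probability density $2(1-t)$ on $[0,1]$, the mean of $\cos(tx)$ is $2K(x)\ge0$ for every $x$. The mean of $\log\varphi$ is therefore at least $-11-\lambda$. The mean of $\log t^2$ is a finite constant, so Jensen's inequality gives
$$\int_0^1t^2(1-t)\varphi\,dt\ge ce^{-\lambda}=c\kappa^3 .$$
Hence $D\ge c\kappa^3+\kappa m\ge c\kappa V$. Since $V\ge\kappa^2$, we get $D^2\ge c\kappa^4V$ and $V^{-2}\le\kappa^{-4}$. This proves (2) for option (i), where $M=\kappa^{-4}$.

In option (ii), $\lambda R^2\le1$. The bracket in (5) is at most $4\beta_j^2+u_j^2$, so $\varphi\ge c$ on $[0,1]$. Both $D$ and $V$ are then of constant order. $\blacksquare$

**Lemma 2.** *Let $\boldsymbol\gamma\in\mathcal G$, and let $\boldsymbol v$ be a unit vector with at most $2s+1$ non-zero entries. Let $X$ be a single summand of $n\,\boldsymbol v^\top\boldsymbol g$ or of $n\widehat D$. Then $\mathbb EX^2\le CV$ and $P(|X|>x)\le Ce^{-cx^2}$ for $x>0$.*

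**Proof.** Put $Z=\sum_{j\ge1}v_ja_j$. The summands are $\psi'(r)$ and
$$(v_0+Z)\psi(r)+\rho\sum_{j\ge1}v_ja_j\psi(r+2a_j\gamma_j). \tag{6}$$
Both $\psi$ and $\psi'$ are bounded, and $\rho\|\boldsymbol v\|_1\le C$ by A1. Thus $|X|\le C(1+|Z|)$, and Hoeffding's inequality gives the tail bound.

By (4), $|\mathbb Ea_je^{\mathrm itY_j}|\le|u_j|+q$ for $t\in[0,1]$. Expanding $Z^2$ and using $\varphi_j\ge0.975$,
$$|\mathbb EZ^2e^{\mathrm itr}|\le\varphi(t)\Big[1+C\Big(\sum_{j\ge1}|v_j|(|u_j|+q)\Big)^2\Big]\le C\varphi(t).$$
The integral formula for $K$ now gives $\mathbb E[(1+Z^2)K(r+w)]\le Cm$ for every real $w$.

We have $|K'(x)|+|K''(x)|\le C/(1+x^2)$, and $K\ge0.4$ on $[-\frac12,\frac12]$. Therefore
$$\psi(x)^2+\psi'(x)^2\le C\kappa^2+C\sum_{l\in\mathbb Z}\frac{K(x-l)}{(1+l^2)^2}.$$
It follows that
$$\mathbb E\big[(1+Z^2)\big(\psi(r+w)^2+\psi'(r+w)^2\big)\big]\le CV\quad\text{for all }w.$$
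Taking $w=0$ handles $\psi'(r)$ and the first term of (6). Taking $w=\pm2\gamma_j$ gives $\mathbb E\psi(r+2a_j\gamma_j)^2\le CV$. Minkowski's inequality and $\rho\|\boldsymbol v\|_1\le C$ then handle the second term. $\blacksquare$

### B. Uniform Concentration

We use Bernstein's inequality in the following form [18, Theorem 2.10]. Suppose that $\mathbb E|X|^k\le\frac{k!}2vb^{k-2}$ for all $k\ge2$. Then the mean of $n$ independent copies of $X$ is within $\sqrt{2vx/n}+bx/n$ of $\mathbb EX$ with probability at least $1-2e^{-x}$.

For $X$ as in Lemma 2, choose $b_0=C\sqrt{\log(e+1/V)}$ so that $P(|X|>b_0)\le V^2$. By Cauchy–Schwarz,
$$\mathbb E|X|^k\le b_0^{k-2}\,\mathbb EX^2+(C\sqrt k)^kV.$$
So the moment condition holds with $v=CV$ and $b=Cb_0$.

By Lemma 1(2), $b^2/V\le CV^{-2}\le CM$. For $x=CL$ and $n\ge CML$, the deviation is therefore at most
$$C\sqrt{VL/n}\le CD\sqrt{ML/n}. \tag{7}$$

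Take a union bound over the $T$ scales, an $(np)^{-4}$-net of $\mathcal G$ at each scale, and a $\frac12$-net of the unit sphere on each index set of size at most $2s+1$. There are at most $e^{CL}$ combinations, so the total failure probability can be made at most $(np)^{-4s}$.

It remains to pass from the net to $\mathcal G$. Since $\psi'$ and $\psi''$ are bounded, each $g_j$, $\widehat D$ and their expectations are $C$-Lipschitz in $\boldsymbol\gamma$ for the $\ell_1$ norm. So is $D$, by the product formula for $\varphi$. Moving to the nearest net point changes these quantities, and any $2s+1$ coordinates of $\boldsymbol g$ in norm, by at most $Cs(np)^{-4}\le Cn^{-4}$. By Lemma 1(2) and $M\le n$, both $D$ and the right side of (7) are at least $cn^{-3/4}$, so these changes are absorbed.

We obtain an event of the required probability on which, at every scale, for every $\boldsymbol\gamma\in\mathcal G$ and every $|J|\le2s+1$,
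$$|\widehat D-\mathbb E\widehat D|\le\varepsilon D,\qquad\|(\boldsymbol g-\mathbb E\boldsymbol g)_J\|\le\varepsilon D. \tag{8}$$
Here $\varepsilon=C\sqrt{ML/n}$, which is at most $0.01$ if the constant in the sample size condition is large enough.

### C. Convergence over the Stages

Work on the event (8). If $\boldsymbol\gamma\in\mathcal G$, then $\widehat D/D\in[0.98,1.01]$ and $|c_jD/\widehat D-1|\le0.06$. In the original units, the update $\tilde{\boldsymbol\gamma}=\boldsymbol\gamma+\tau\boldsymbol g/\widehat D$ satisfies
$$\|(\tilde{\boldsymbol\gamma}-\boldsymbol\beta)_J\|\le0.06\|\boldsymbol u\|+1.03\,\varepsilon\tau.$$

Let $\boldsymbol\gamma^+$ be the thresholded vector, and take $J=\{0\}\cup S\cup\operatorname{supp}\boldsymbol\gamma^+$. By the definition of thresholding, $\boldsymbol\gamma^+$ is at least as close to $\tilde{\boldsymbol\gamma}_J$ as $\boldsymbol\beta$ is. Hence $\|\boldsymbol\gamma^+-\boldsymbol\beta\|\le2\|(\tilde{\boldsymbol\gamma}-\boldsymbol\beta)_J\|$.

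Writing $e_\ell$ for $\|\boldsymbol u\|$ before stage $\ell$, we have shown that
$$e_\ell\le\tau_\ell/10\quad\Longrightarrow\quad e_{\ell+1}\le0.12\,e_\ell+2.1\,\varepsilon\tau_\ell. \tag{9}$$
Initially $e_0\le2sR\le\tau_0/10$. The bound in (9) is at most $\tau_\ell/20\le\tau_{\ell+1}/10$, so its hypothesis holds at every stage.

Finally, $\tau_\ell\le\tau_{\min}+10\cdot2^{1-\ell}sR$. Induction in (9) gives $e_\ell\le2^{1-\ell}sR+3\varepsilon\tau_{\min}$. Clipping cannot increase the error. $\blacksquare$

## S.II. Proof of Theorem 2

Take $\sigma=1$, and write $G$ for the Gaussian noise of a test. We repeatedly use
$$\frac{(\sum_ix_i)^2}{\sum_iy_i}\le\sum_i\frac{x_i^2}{y_i}\qquad(y_i>0). \tag{10}$$
By the Chernoff bound, the number of effective flips in a pool exceeds $6\lambda$ with probability at most $(e/6)^{6\lambda}\le e^{-4\lambda}$.

### A. Construction of the Loads

Suppose that $\lambda\ge\lambda_0$, a large absolute constant. Let $k=2\lceil20/q\rceil$. Then $40\le qk\le41$, and $k\ge40\lambda$ by A1. Let $d$ be the least integer with $2^d\ge144\lambda^2+1$. Put
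$$s'=s-(d+2)k,\qquad\nu=qs',\qquad\mu=\min\Big\{e^{2\nu/3},\frac R{300\lambda^2}\Big\},\qquad W=12\lambda^2\mu .$$
Then $\nu\ge\lambda-C\log\lambda\ge\lambda/2$, and consequently
$$\mu^2\le\Gamma\le\lambda^C\mu^2. \tag{11}$$
Suppose also that $\mu\ge1$. The cases $\lambda<\lambda_0$ and $\mu<1$ are treated in Part E.

We use three kinds of positive subjects:

- $s'$ *background* subjects, with loads in $[0,\lambda\mu]$ fixed by Lemma 3;
- $d$ *ladder* groups of $k$ subjects each, with load $2^\ell\mu$ in group $\ell=0,\dots,d-1$;
- $k$ *anchors*, with loads in $[3W,3W+1]$.

All loads are at most $R$, and there is room for $k$ further positives.

Fix an arbitrary row $\boldsymbol b$. Call $\varsigma_j=1-2b_j$ the *sign* of subject $j$. Flipping that subject adds $\varsigma_j\beta_j$ to the result.

### B. Bounds Valid for Every Row

**Lemma 3.** *The background loads can be chosen so that the following holds for every row. Let $U$ be the contribution of the background flips, and let $h$ be the density of $U+G$. Then*
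$$\int h'^2\le C\mu^{-3},\qquad\int\frac{h'^2}h\le1,\qquad\int_{|x|>W}\frac{h'^2}h\le Ce^{-2\lambda}, \tag{12}$$
*and, for every real $x$,*
$$\sum_{y\in(x+\mu\mathbb Z)\cap[-W,W]}h(y)\ge\frac1{2\mu}. \tag{13}$$

**Proof.** The characteristic function of $h$ satisfies
$$|\hat h(t)|^2=e^{-t^2}\prod_j\big[1-2q(1-q)(1-\cos t\beta_j)\big],$$
which does not depend on the row. Draw the loads independently and uniformly from $[0,\lambda\mu]$. For $|t|\ge1/\mu$ we have $\mathbb E\cos t\beta_j\le1/\lambda$, so
$$\mathbb E|\hat h(t)|^2\le e^{-t^2-2\nu(1-q)(1-1/\lambda)}\le e^{4-2\nu-t^2}.$$
Since $\mu\le e^{2\nu/3}$, this gives
$$\mathbb E\int t^2|\hat h(t)|^2dt\le C\mu^{-3},\qquad\mathbb E\sum_{l\ne0}|\hat h(2\pi l/\mu)|\le C\mu e^{-\nu}\le Ce^{-\nu/3}.$$
By Markov's inequality, some choice of loads satisfies both bounds without the expectations, with $C$ tripled. Fix this choice. Parseval's identity gives the first bound in (12).

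We have $h'(x)/h(x)=-\mathbb E[G\mid U+G=x]$, which gives the second bound. Also $P(|U|>W/2)\le e^{-4\lambda}$. Thus the third integral in (12) is at most
$$\mathbb E[G^2\mathbf 1_{\{|U+G|>W\}}]\le\sqrt3\,P(|U+G|>W)^{1/2}\le Ce^{-2\lambda}.$$

Poisson summation gives $\mu\sum_{y\in x+\mu\mathbb Z}h(y)\ge1-Ce^{-\nu/3}\ge3/4$. Condition on $U$ and use $\mu\ge1$. The terms $h(y)$ with $|y|>W$ then sum to at most
$$CP(|U|>W/2)+Ce^{-W^2/8}\le\frac1{4\mu}.$$
This proves (13). $\blacksquare$

The next lemma says that, whatever the row, a copy of the noise density shifted in a suitable direction conceals the sharp features of the original.

**Lemma 4.** *Let $F$ be the density of $G$ plus the contributions of the background and ladder flips. There is a sign $\varsigma$, determined by the ladder entries of the row, such that for all $w\in[3W,3W+1]$ and $\delta\in(0,1]$,*
$$\int\frac{F'(x)^2}{F(x)+\delta F(x-\varsigma w)}\,dx\le\frac{\lambda^C}{\delta\mu^2}.$$

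**Proof.** In ladder group $\ell$, let $\epsilon_\ell$ be a majority sign, shared by $k_\ell\ge k/2$ subjects. The flips of the other ladder subjects only translate the density, so by (10) we may condition on them. We may therefore assume that
$$F(x)=\sum_{\boldsymbol c}P(\boldsymbol c)\,h(x-y_{\boldsymbol c}),\qquad y_{\boldsymbol c}=\mu\sum_\ell\epsilon_\ell2^\ell c_\ell,$$
where the counts $c_\ell\sim\mathrm{Bin}(k_\ell,q)$ are independent.

As $\boldsymbol e$ ranges over $\{0,1\}^d$, the numbers $y_{\boldsymbol e}$ form $2^d$ consecutive multiples of $\mu$, including $0$. Since $(2^d-1)\mu\ge12W$, they include all multiples in $[0,6W]$ or all multiples in $[-6W,0]$. Take $\varsigma=-1$ in the first case and $\varsigma=1$ otherwise.

For $|x|\le W$, the points $x-\varsigma w-y_{\boldsymbol e}$ then include every point of $x-\varsigma w+\mu\mathbb Z$ in $[-W,W]$. By (13),
$$\sum_{\boldsymbol e}h(x-\varsigma w-y_{\boldsymbol e})\ge\frac1{2\mu},\qquad|x|\le W. \tag{14}$$

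Call $\boldsymbol c$ *near* $x$ if $\max_\ell c_\ell\le k/4$ and $|x-y_{\boldsymbol c}|\le W$. For such $\boldsymbol c$, increasing $c_\ell$ by one multiplies its probability by $\rho(k_\ell-c_\ell)/(c_\ell+1)\ge1/(c_\ell+1)$. Hence
$$P(\boldsymbol c+\boldsymbol e)\ge P(\boldsymbol c)\Big/\prod_\ell(c_\ell+1).$$
For each $\boldsymbol e$, keep only the terms of $F(x-\varsigma w)$ indexed by $\boldsymbol c+\boldsymbol e$ with $\boldsymbol c$ near $x$. Averaging over $\boldsymbol e$ and using (14),
$$F(x-\varsigma w)\ge\sum_{\boldsymbol c\text{ near }x}\frac{P(\boldsymbol c)}{\Lambda_{\boldsymbol c}},\qquad\Lambda_{\boldsymbol c}=2^{d+1}\mu\prod_\ell(c_\ell+1). \tag{15}$$

Split $F'(x)=\sum_{\boldsymbol c}P(\boldsymbol c)h'(x-y_{\boldsymbol c})$ into its near part $F_1(x)$ and the remainder $F_2(x)$. By (10), (15) and (12),
$$\int\frac{F_1(x)^2}{\delta F(x-\varsigma w)}\,dx\le\frac{\mathbb E\Lambda_{\boldsymbol c}}\delta\int h'^2\le\frac{C\,84^d}{\delta\mu^2}\le\frac{\lambda^C}{\delta\mu^2}.$$
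By (10), (12) and $k/4\ge10\lambda$,
$$\int\frac{F_2^2}F\le P\big(\max_\ell c_\ell>k/4\big)+Ce^{-2\lambda}\le Ce^{-2\lambda}\le\frac C{\mu^2}.$$
The lemma follows from $F'^2\le2F_1^2+2F_2^2$. $\blacksquare$

Now include the anchors. Let $Y$ be $G$ plus the contributions of all three kinds of flips, and let $f$ be its density. If $A$ denotes the set of flipped anchors and $y_A=\sum_{j\in A}\varsigma_j\beta_j$, then $f(x)=\sum_AP(A)F(x-y_A)$.

For an event $E$ determined by $A$, define
$$I(E)=\mathbb E\big[(\mathbb E[G\mathbf 1_E\mid Y])^2\big]=\int\frac{\big(\sum_{A\in E}P(A)F'(x-y_A)\big)^2}{f(x)}\,dx .$$
By Jensen's inequality, $I(E)\le P(E)$. For the sure event, $I(E)$ is the location Fisher information $I_f=\int f'^2/f$.

Let $H$ be the set of anchors whose sign is the sign $\varsigma$ of Lemma 4.

**Lemma 5.** *(1) If $H\ne\emptyset$ and $H\not\subseteq A$ for every $A\in E$, then $I(E)\le\lambda^Ck/(\mu^2|H|)$.*

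*(2) If $j\notin H$ is an anchor and $E=\{j\in A\}$, then $I(E)\le\lambda^C/\mu^2$.*

**Proof.** Suppose that there are numbers $\delta_A>0$ such that
$$f(x)\ge\sum_{A\in E}P(A)\,\delta_A\operatorname*{avg}_wF(x-y_A-\varsigma w), \tag{16}$$
where each average is over a finite list in $[3W,3W+1]$ that may depend on $A$. Add the inequality $f(x)\ge\sum_{A\in E}P(A)F(x-y_A)$ to (16). Then (10) and Lemma 4, with $\delta=\min\{1,\delta_A\}$, give
$$I(E)\le\frac{\lambda^C}{\mu^2}\sum_{A\in E}P(A)\big(1+\delta_A^{-1}\big). \tag{17}$$

(2) Removing $j$ from $A$ adds $\varsigma\beta_j$ to $y_A$ and increases the probability. So (16) holds with $\delta_A=1$.

(1) Put $N=|A\cap H|$. Adding $j\in H\setminus A$ to $A$ adds $\varsigma\beta_j$ to $y_A$ and multiplies the probability by $\rho$. The resulting set arises in this way from at most $N+1$ pairs $(A,j)$. So (16) holds with
$$\delta_A=\rho\,\frac{|H|-N}{N+1}.$$
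For $0\le N<|H|$ we have $(N+1)(|H|-N)\ge|H|$. Therefore $\delta_A^{-1}\le(N+1)^2/(\rho|H|)$. Since $\mathbb E(N+1)^2\le C$, $1/\rho\le k$ and $|H|\le k$, the claim follows from (17). $\blacksquare$

### C. Proof of Result (1)

We use the van Trees inequality [19]. Let the parameters $t_l$ be independent, each with density $2\sin^2(\pi t)$ on $[0,1]$. For a smooth model such as ours, every estimator satisfies
$$\mathbb E(\hat t_l-t_l)^2\ge\frac1{\mathcal I_l+4\pi^2}, \tag{18}$$
where $\mathcal I_l$ is the Fisher information of the data about $t_l$, averaged over the prior.

Fix the positions of all positives. Arrange the anchors in $k/2$ pairs, and give pair $l=(j,j')$ the loads $3W+t_l$ and $3W+1-t_l$. For one test with a given row, the score for $t_l$ is
$$\mathbb E[(\tilde b_j-\tilde b_{j'})G\mid z].$$
Put $b^\circ=(1+\varsigma)/2$ and $E_j=\{\tilde b_j\ne b^\circ\}$. Then $\tilde b_j-b^\circ=-\varsigma\mathbf 1_{E_j}$. For fixed loads, $z$ is a translate of $Y$. So the information of this test about $t_l$ is at most $2I(E_j)+2I(E_{j'})$.

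For $j\in H$, the event $E_j$ says that $j$ is not flipped, and Lemma 5(1) applies. For $j\notin H$, it says that $j$ is flipped, and Lemma 5(2) applies. Summing over all anchors gives
$$\sum_jI(E_j)\le\lambda^Ck/\mu^2$$
for every row and every value of the parameters.

In an adaptive strategy, the rule for choosing rows does not involve the parameters. The scores of successive tests are martingale differences, so their informations add. Hence $\sum_l\mathcal I_l\le n\lambda^Ck/\mu^2$. By (18) and Cauchy–Schwarz, the Bayes risk is at least
$$\frac{(k/2)^2}{n\lambda^Ck/\mu^2+2\pi^2k}\ge c\min\Big\{k,\frac{k\mu^2}{n\lambda^C}\Big\}.$$
Result (1) follows from $k\ge s/\lambda$ and (11).

### D. Proof of Result (2)

We first bound the divergence between translates of $f$, using a truncation argument of the kind in [20]. For $x\ge0$ and $\Theta\ge e^2$, treating $x\le\Theta$ and $x>\Theta$ separately shows that
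$$x\log x-x+1\le C\log\Theta\,\big[(\sqrt x-1)^2+(x-1)^2/\Theta\big].$$
Let $f_y=f(\cdot-y)$. Then $\int(\sqrt{f_y}-\sqrt f)^2\le y^2I_f/4$. By data processing from the Gaussian case, $\chi^2(f_y\|f)\le e^{y^2}-1\le y^2e^{y^2}$. Taking $\Theta=e^{2\lambda}$ gives
$$\mathrm{KL}(f_y\|f)\le C\lambda\big(y^2I_f+e^{-2\lambda}y^2e^{y^2}\big). \tag{19}$$

**The prior.** Fix $k$ disjoint blocks of $Q=\lfloor p/s\rfloor\ge100$ subjects. They occupy at most $p/2$ columns. Place the background and ladder subjects at fixed positions outside them.

Independently in each block, choose a uniformly random ordered pair of distinct subjects. The first is an anchor with load $3W$. The second is a *weak* subject with load $\omega$, where $\omega^2\le1/(2k)$. We bound the Bayes risk for each fixed $\boldsymbol B$, which also covers random designs.

The flip of a weak subject can be generated as follows: with probability $2q$ its entry is replaced by a fair coin, and otherwise it is kept. Index these decisions and coins by test and block, so that they are independent of the positions. Reveal them, and the anchor positions, to the estimator. Given this side information, the weak positions are independent and uniform on $Q-1$ values each.

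**Information in one test.** After subtracting a known constant, the result of test $i$ is $X_i+Y_i$. Here $X_i$ is the conditionally centered contribution of the weak subjects, and $Y_i$ is as in Part B, with density $f_i$. Given the side information, the $Y_i$ are independent of each other and of the weak positions. The conditional mutual information between those positions and $\boldsymbol z$ is therefore at most
$$\sum_i\mathbb E\,\mathrm{KL}\big(f_i(\cdot-X_i)\,\|\,f_i\big). \tag{20}$$

Fix $i$. Let $\theta_l$ be the fraction of ones of row $i$ in block $l$, and put $v=\sum_l\min\{\theta_l,1-\theta_l\}$. Given the side information, $X_i$ has variance at most $2\omega^2v$. It is also sub-Gaussian with variance proxy $\omega^2k/4\le1/8$, so $\mathbb EX_i^2e^{X_i^2}\le C\omega^2k$.

The sign $\varsigma$ does not depend on the anchor positions. Thus $|H|$ is a sum of independent Bernoulli variables with mean at least $v$, and $P(|H|<v/2)\le e^{-v/8}$.

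We always have $I_{f_i}\le1$. If $H\ne\emptyset$, splitting according to whether $H\subseteq A$ and using Lemma 5(1) gives
$$I_{f_i}\le\frac{\lambda^Ck}{\mu^2|H|}+2q^{|H|}.$$
Consequently
$$v\,\mathbb EI_{f_i}\le\frac{\lambda^Ck}{\mu^2}+2vq^{v/2}+ve^{-v/8}\le\frac{\lambda^Ck}{\mu^2}+C .$$
The last constant can be absorbed because $\mu^2\le\Gamma\le s\le\lambda k$. By (19) and $e^{-2\lambda}\le\mu^{-2}$, the sum (20) is at most $n\lambda^{C_1}\omega^2k/\mu^2$ for an absolute constant $C_1$.

**Conclusion.** Choose
$$\omega^2=\min\Big\{\frac1{2k},\frac{\mu^2\log Q}{8n\lambda^{C_1}}\Big\}.$$
Since the weak positions are conditionally independent, the average information about one of them is at most $(\log Q)/8$. By Fano's inequality, the average probability of misidentifying one is at least
$$1-\frac{(\log Q)/8+\log2}{\log(Q-1)}\ge\frac12 .$$

Given $\hat{\boldsymbol\beta}$, guess that the weak subject of a block is its non-anchor with the largest estimated load. A wrong guess forces squared error at least $\omega^2/2$ in that block. The Bayes risk is therefore at least $k\omega^2/4$. Result (2) follows from $k\ge s/\lambda$ and (11).

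### E. The Remaining Cases

If $\lambda<\lambda_0$ or $\mu<1$, then $\Gamma\le(2+\lambda)^C$. It suffices to prove both results with $\Gamma$ replaced by $1$.

For (1), give $s$ fixed subjects the independent loads $t_l$ of Part C. Each test carries information at most $\mathbb EG^2=1$ about each load. By (18), the risk is at least $s/(n+4\pi^2)$.

For (2), repeat Part D with $s$ blocks, each containing one weak subject and no other positive. Then $f_i$ is the standard normal density, and each term of (20) equals $\mathbb EX_i^2/2\le\omega^2s/8$. The same Fano argument gives risk at least $c\min\{1,s\log Q/n\}$. This completes the proof of Theorem 2. $\blacksquare$

## S.III. Proofs of the Corollaries

**Proof of Corollary 1.** For the upper bound in (1), use the option of Theorem 1 for which $\tau_{\min}^2M=\sigma^2\Gamma$. Take $T=\lceil\log_2(2sp^s\sqrt n)\rceil$, so that $2^{1-T}sR\le\sigma/\sqrt n$. On the failure event the squared error is at most $2sR^2$. This contributes at most $2s\sigma^2p^{2s}(np)^{-4s}\le2\sigma^2/n$ to the risk. The lower bound is Theorem 2(1).

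In (2), $\Gamma=s^{4b/3}$ for large $s$. If $b<3a/4$, part (1) gives $\mathcal R/\sigma^2=O(s^{4b/3-a}\log s)\to0$. If $b>3a/4$, Theorem 2(1) gives
$$\mathcal R/\sigma^2\ge c\,(2+b\log s)^{-C}\min\{s,s^{4b/3-a}\}\to\infty.\qquad\blacksquare$$

**Proof of Corollary 2.** Split the tests into two halves, and run Algorithm 1 on each with $T=\lceil\log_2(20sR/\sigma)\rceil$. By (9), with probability at least $1-1/n$, both final vectors $\boldsymbol\gamma$ satisfy $\|\boldsymbol u\|\le\sigma/10$. The separation assumption then gives $S=\{j\ge1:\gamma_j>\sigma\}$.

For pool $i$, use the vector $\boldsymbol\gamma$ computed from the other half. Choose $A\subseteq S$ with $|A|\le J$ to minimize
$$\Big|r_i+2\sum_{j\in A}a_{ij}\gamma_j\Big|.$$
For the true set of effective flips, the expression inside the absolute value equals
$$u_0+\sum_{j\in S}(2\tilde b_{ij}-1)u_j+\sum_{j\in[p]\setminus S}a_{ij}u_j+2\eta_i .$$
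The coefficients of $u_1,\dots,u_p$ are independent uniform signs, independent of $\boldsymbol u$. With probability at least $1-1/n$, this quantity has magnitude at most $C\sigma\sqrt{\log n}$ for all $i$.

Suppose that the true set has size at most $J$. Any other candidate changes the expression by twice a signed sum of between $1$ and $2J$ of the $\gamma_j$. That sum is within $\sqrt{2J}\,\sigma/10$ of the corresponding signed sum of loads. If the constant in the separation assumption is large enough, the true set is therefore the unique minimizer. $\blacksquare$
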